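# SECOND ORDER ANALYSIS FOR STRONG SOLUTIONS IN THE OPTIMAL CONTROL OF PERIODIC THREE-DIMENSIONAL FLOWS WITH ZERO OR VANISHING VISCOSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize quadratic growth in the *strong sense*, that is, among all processes whose velocity is uniformly close to the nominal one, in the optimal control of the incompressible Euler equations on the three-dimensional torus. The control is a body force acting everywhere, the nominal process is smooth, and the nominal control lies in the interior of the control set. For semilinear parabolic equations, quadratic growth of the Hamiltonian and coercivity of the second variation are sufficient. Here they are not, even for a tracking cost and classical solutions. The missing condition is the solvability of a scalar Riccati equation along every particle path. We also consider smooth Navier–Stokes processes that converge, with their adjoint states, to such an inviscid process. Their growth is uniform in the viscosity if and only if the corresponding conditions hold with a *positive* solution of the Riccati equation. Necessity rests on an explicit smooth flow that turns a fine shear wave through any angle under an arbitrarily small force.

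**Key words.** optimal control, Euler equations, Navier–Stokes equations, strong solutions, quadratic growth, Riccati equation

**AMS subject classifications.** 49K20, 35Q31, 35Q30, 76B75, 76D55

## 1. Introduction

A local solution of a control problem is called *strong* when it is compared with every admissible process whose state is uniformly close to its own, however different the control may be. For ordinary differential equations the second order theory of such solutions is classical [16]. It was carried over to semilinear elliptic equations by Bayen, Bonnans, and Silva [1], and to semilinear parabolic equations by Bayen and Silva [2]; see also [6, 7]. Under bound constraints, [2, Theorem 3.5] shows that quadratic growth in the strong sense amounts to two conditions: quadratic growth of the Hamiltonian, and coercivity of the second variation on the critical cone.

That proof relies on parabolic smoothing, so the neighborhood it yields depends on the diffusion coefficient. In flow control this coefficient is typically very small, and one wants to know what survives when it tends to zero. Second order sufficient conditions are available for incompressible flows at a fixed viscosity [5, 13, 21, 22] and for semilinear wave equations [14]. We know of no such theory for the Euler equations, and of none that is uniform in the viscosity.

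We settle both questions on the three-dimensional torus, for a force acting everywhere and a smooth nominal process whose control constraints are inactive. The Hamiltonian need not be convex.

- For the Euler equations, strong quadratic growth is equivalent to the two conditions of [2] together with a third one: a scalar Riccati equation must be solvable along every particle path (Theorem 3.2).
- For a convergent family of smooth Navier–Stokes processes, growth is uniform in the viscosity $\nu$ exactly when the corresponding conditions hold with a positive solution of that equation (Theorem 3.5). If there is no such solution, the neighborhood of growth has radius $O(\sqrt\nu)$ (Theorem 3.6).
- The third condition does not follow from the other two, even for the standard tracking cost (Example 3.7).

As a by-product we compute the largest $L^2$ amplification of a perturbing force by a smooth Euler flow, in the limit of uniformly small velocity perturbations (Corollary 3.4).

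The reason for the new condition is the following. In the linearized equations, the direction of the velocity in a short wave is dictated by the base flow and the force [8, 11, 15]. We show that in the nonlinear equations this direction can be changed at will, almost instantly and at almost no cost, however small the amplitude. The only remaining constraint on a small short wave is its energy balance along the particle path. The Riccati equation is the Jacobi condition for that single constraint. With a small viscosity the wave can also be destroyed at almost no cost, which accounts for the positivity requirement.

For sufficiency we combine the splitting of the control into small and large parts from [1, 2] with a weighted relative energy identity. The separation of a weak limit from a remainder is in the spirit of [12].

The main work is necessity. Convex integration produces prescribed Reynolds stresses for weak solutions [9], and a converse to the relative energy inequality for such solutions is studied in [23]. Here we need classical solutions, with an error in the force that is small in $L^2$. The closest earlier result that we know is Shnirelman's [18], on connecting flows of equal energy and momentum by perturbations that are small in $L^2$. We need such a connection within a prescribed short time, inside a straining flow, and we obtain it explicitly in Lemma 4.4(b). The construction couples the Orr and lift-up mechanisms [10, 17] to the mean flow through an integrable system of ordinary differential equations. The other two parts of Lemma 4.4 adapt known devices: the approximate rotation of a square by an incompressible flow (cf. [3]), and Taylor dispersion [20] of a passively advected velocity component. Such components are used in [4] to produce anomalous dissipation.

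Section 2 collects the basic estimates. Section 3 introduces the problems, states the results, and discusses their limits. Section 4 contains the expansion of the cost and the construction of competitors. The main results are proved in section 5.

## 2. Preliminaries

Let $\Omega=\mathbb R^3/(2\pi\mathbb Z)^3$, $T>0$, and $Q=\,]0,T[\,\times\Omega$. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$, $|\cdot|_2$ for that of $L^2(\Omega)$, and $\mathbf P$ for the Leray projector. We set $(\nabla y)_{ij}=\partial_jy_i$, and $\lambda_{\min}$ denotes the least eigenvalue of a symmetric matrix. Smooth means $C^\infty$.

Fix a smooth divergence-free field $y^{\rm in}$ and a compact convex set $U\subset\mathbb R^3$. For $\nu\ge0$, a *$\nu$-process* is a pair $(y,u)$, with $u:Q\to U$ measurable and
$$y\in L^\infty(Q)\cap C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega)),$$
that satisfies, for some pressure $\pi$,
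$$\partial_ty+(y\cdot\nabla)y-\nu\Delta y+\nabla\pi=u,\qquad\operatorname{div}y=0,\qquad y(0)=y^{\rm in}.\tag{2.1}$$
We compare processes directly, so no global existence theorem for (2.1) is needed.

Let $(\bar y_\nu,\bar u_\nu)$ be a smooth $\nu$-process, with rate of strain $S_\nu:=\frac12(\nabla\bar y_\nu+\nabla\bar y_\nu^\top)$. For $v\in L^2(Q)$, let $z_\nu[v]\in C([0,T];L^2(\Omega))$ be the solution of
$$\partial_tz+(\bar y_\nu\cdot\nabla)z+(z\cdot\nabla)\bar y_\nu-\nu\Delta z+\nabla\pi=v,\qquad\operatorname{div}z=0,\qquad z(0)=0.\tag{2.2}$$
Its pressure is
$$\pi_\nu(z,v):=\Delta^{-1}\operatorname{div}\big(v-2(z\cdot\nabla)\bar y_\nu\big).$$
Thus (2.2) is a transport–diffusion equation perturbed by an operator of order zero. Its solution is smooth if $v$ is, and is unique in $L^\infty(0,T;L^2(\Omega))$ by duality.

If $(y,u)$ is another $\nu$-process, then $w:=y-\bar y_\nu$ and $\delta u:=u-\bar u_\nu$ satisfy
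$$\partial_tw+(\bar y_\nu\cdot\nabla)w+(w\cdot\nabla)\bar y_\nu+(w\cdot\nabla)w-\nu\Delta w+\nabla\pi=\delta u,\tag{2.3}$$
with $\pi=\pi_\nu(w,\delta u)-\Delta^{-1}\operatorname{div}\operatorname{div}(w\otimes w)$. For a scalar function $\kappa$ that is $C^1$ in $t$ and smooth in $x$, define
$$\mathcal E^\kappa_\nu(z,v):=\int_\Omega\kappa(T)|z(T)|^2-\int_Q\Big[(\partial_t\kappa+\bar y_\nu\cdot\nabla\kappa)|z|^2+2\kappa\,(z\cdot v-S_\nu z\cdot z)\Big].$$

**Lemma 2.1.** *There is a constant $C$, depending only on $T$ and a bound for $\|\nabla\bar y_\nu\|_\infty$, such that*
$$\max_t|w(t)|_2^2+\nu\|\nabla w\|_2^2\le C\|\delta u\|_2^2.\tag{2.4}$$
*The same estimate holds for $(z_\nu[v],v)$. Moreover,*
$$\mathcal E^\kappa_\nu(w,\delta u)=\int_Q\Big[(|w|^2+2\pi)\,w\cdot\nabla\kappa+\nu|w|^2\Delta\kappa-2\nu\kappa|\nabla w|^2\Big],\tag{2.5}$$
*and, for $z=z_0[v]$,*
$$\mathcal E^\kappa_0(z,v)=2\int_Q\pi_0(z,v)\,z\cdot\nabla\kappa.\tag{2.6}$$

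*Proof.* Since $\partial_tw-\nu\Delta w\in L^2(Q)$ and $w\in L^2(0,T;H^1)$, we may test (2.3) with $2w$ and with $2\kappa w$. The first choice and Gronwall's lemma give (2.4). The second gives (2.5). The same computations apply to (2.2) for smooth $v$, and extend to all $v$ by density. ∎

## 3. Optimal control problems and main results

For $\nu\ge0$ we consider
$$\inf\ J(y,u):=\int_Q\ell(t,x,y,u)+\int_\Omega\Phi(x,y(T))\quad\text{over all $\nu$-processes }(y,u).\tag{$CP_\nu$}$$
Our standing assumption is the following.

**(H1)** The functions $\ell$ and $\Phi$ are smooth. The nominal pair $(\bar y,\bar u)=(\bar y_0,\bar u_0)$ is a smooth $0$-process, and $\bar u(\overline Q)\subset\operatorname{int}U$.

The adjoint state $\bar p_\nu$ of a smooth $\nu$-process is the smooth divergence-free solution of
$$-\partial_tp-(\bar y_\nu\cdot\nabla)p+(\nabla\bar y_\nu)^\top p-\nu\Delta p+\nabla\pi=\ell_y,\qquad p(T)=\mathbf P\Phi_y.\tag{3.1}$$
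Derivatives of $\ell$ and $\Phi$ written without arguments are evaluated along that process. Whenever $\nu>0$ we also assume:

**(H2)** For each small $\nu>0$ a smooth $\nu$-process $(\bar y_\nu,\bar u_\nu)$ is given. As $\nu\downarrow0$, the functions $\bar u_\nu$, $\bar y_\nu$, $\nabla\bar y_\nu$, $\bar p_\nu$, $\nabla\bar p_\nu$ converge uniformly on $\overline Q$ to their counterparts for $\nu=0$.

**Definition 3.1.** The process $(\bar y_\nu,\bar u_\nu)$ has *$(\alpha,\varepsilon)$-growth* if
$$J(y,u)\ge J(\bar y_\nu,\bar u_\nu)+\frac\alpha2\|u-\bar u_\nu\|_2^2\tag{3.2}$$
for every $\nu$-process with $\|y-\bar y_\nu\|_\infty\le\varepsilon$. It satisfies the quadratic growth condition in the *strong sense* if this holds for some $\alpha,\varepsilon>0$. It satisfies it in the *weak sense* if (3.2) is required only when, in addition, $\|u-\bar u_\nu\|_\infty\le\varepsilon$.

The Hamiltonian along the process is
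$$H_\nu(t,x,u):=\ell(t,x,\bar y_\nu(t,x),u)+\bar p_\nu(t,x)\cdot u.$$
We call the process *stationary* if $\partial_uH_\nu(t,x,\bar u_\nu(t,x))=0$ on $\overline Q$. Set
$$L_\nu:=\ell_{yy}+\nabla\bar p_\nu+\nabla\bar p_\nu^\top,\qquad B_\nu:=\ell_{uy},\qquad N_\nu:=\ell_{uu},\qquad M_\nu:=\Phi_{yy},$$
$$q_\nu(t,x;z,v):=L_\nu z\cdot z+2B_\nu z\cdot v+N_\nu v\cdot v,$$
$$\mathcal Q_\nu(z,v):=\int_Qq_\nu(t,x;z,v)+\int_\Omega M_\nu z(T)\cdot z(T).$$
We usually drop the index when $\nu=0$. The counterparts of the two conditions in [2] are
$$H_\nu(t,x,u)\ge H_\nu(t,x,\bar u_\nu(t,x))+\frac\alpha2|u-\bar u_\nu(t,x)|^2\qquad\forall\,(t,x,u)\in\overline Q\times U,\tag{$P_\nu$}$$
$$\mathcal Q(z[v],v)>0\qquad\forall\,v\in L^2(Q)\setminus\{0\}.\tag{S}$$

Suppose that $N$ is positive definite on $\overline Q$, as it is under $(P_0)$ with $\alpha>0$. For $\kappa\in\mathbb R$ put
$$\begin{aligned}\Lambda(t,x,\kappa)&:=\min_{|n|=1,\ v\in\mathbb R^3}\big\{q(t,x;n,v)+2\kappa\,(Sn\cdot n-n\cdot v)\big\}\\&\phantom{:}=\lambda_{\min}\Big(L+2\kappa S-(B-\kappa I)^\top N^{-1}(B-\kappa I)\Big).\end{aligned}\tag{3.3}$$
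This function is locally Lipschitz, concave in $\kappa$, and satisfies
$$\Lambda(t,x,\kappa)=-\frac{\kappa^2}{\lambda_{\min}(N(t,x))}+O(1+|\kappa|).\tag{3.4}$$
Let $X(\cdot,x_0)$ be the particle path defined by $\dot X=\bar y(t,X)$, $X(0)=x_0$. The new conditions are the following.

**(R)** For every $x_0\in\Omega$ there is $\kappa\in C^1([0,T])$ such that
$$\dot\kappa=\Lambda(t,X(t,x_0),\kappa)\ \text{ on }[0,T],\qquad\kappa(T)+\lambda_{\min}\big(M(X(T,x_0))\big)>0.\tag{3.5}$$

**(R₊)** For every $x_0\in\Omega$, (3.5) has a solution that is positive on $[0,T]$.

### 3.1. Main results for problem $(CP_0)$

**Theorem 3.2.** *Assume (H1). The following assertions are equivalent.*

(i) *The process $(\bar y,\bar u)$ satisfies the quadratic growth condition in the strong sense for the Euler problem $(CP_0)$.*

(ii) *Condition $(P_0)$ holds for some $\alpha>0$, and (S) and (R) hold.*

*In this case $v\mapsto\mathcal Q(z[v],v)$ is coercive on $L^2(Q)$.*

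The competitors that make (R) necessary are classical solutions, and their controls are close to $\bar u$.

**Proposition 3.3.** *Assume (H1).*

(i) *Suppose that $(\bar y,\bar u)$ is stationary, that $N$ is positive definite, and that (R) fails. Then for every $\alpha>0$ there are $0$-processes $(y_r,u_r)$, defined for small $r>0$ and smooth in $x$, that violate (3.2) and satisfy*
$$\|y_r-\bar y\|_\infty+\|u_r-\bar u\|_\infty=O(r),\qquad\|\nabla y_r\|_\infty=O(1).$$

(ii) *If $\ell$ is uniformly convex in $u$, then quadratic growth in the weak sense and in the strong sense are equivalent for $(CP_0)$.*

Theorem 3.2 also has a consequence that involves no cost functional. Define
$$\Gamma:=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac{|y(T)-\bar y(T)|_2^2}{\|u-\bar u\|_2^2}\ ;\ (y,u)\text{ is a $0$-process},\ u\ne\bar u,\ \|y-\bar y\|_\infty\le\varepsilon\Big\},$$
and let $\Gamma_{\rm lin}:=\sup_{\|v\|_2=1}|z[v](T)|_2^2$ be the corresponding gain of the linearized equations.

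**Corollary 3.4.** *If $(\bar y,\bar u)$ is as in (H1), then*
$$\Gamma=\max\Big\{\Gamma_{\rm lin},\ \max_{x_0\in\Omega}\int_0^T\exp\Big(-2\int_s^T\lambda_{\min}\big(S(t,X(t,x_0))\big)\,dt\Big)ds\Big\}.\tag{3.6}$$

For a steady shear flow $\bar y=(g(x_3),0,0)$ with $s_0:=\max|g'|>0$, the second term equals $(e^{s_0T}-1)/s_0$. This is also the upper bound given by the energy method. In that case the usual Gronwall estimate is therefore sharp for small classical perturbations.

### 3.2. Main results for problems $(CP_\nu)$

**Theorem 3.5.** *Assume (H1)–(H2). The following assertions are equivalent.*

(i) *There are $\alpha,\varepsilon>0$ such that $(\bar y_\nu,\bar u_\nu)$ has $(\alpha,\varepsilon)$-growth for all small $\nu>0$.*

(ii) *There is $\alpha>0$ such that $(P_\nu)$ holds for all small $\nu>0$, and (S) and (R₊) hold.*

When (R₊) fails we can say how fast the neighborhood shrinks.

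**Theorem 3.6.** *Assume (H1)–(H2), that the processes $(\bar y_\nu,\bar u_\nu)$ are stationary, and that $N$ is positive definite. Let $\alpha>0$.*

(i) *If (R₊) fails, there is $C$ such that $(\alpha,C\sqrt\nu)$-growth fails for every small $\nu>0$.*

(ii) *Suppose that $\ell=\ell_1(t,x,u)+\ell_2(t,x,y)$ with $\ell_1$ quadratic in $u$, and that $\mathcal Q_\nu(z_\nu[v],v)\ge2\alpha\|v\|_2^2$ for all $v$ and all small $\nu>0$. Then there is $c>0$ such that $(\alpha,c\sqrt\nu)$-growth holds for every small $\nu>0$.*

**Example 3.7.** Let $T=1$, $y^{\rm in}=0$, $\Phi=0$, and let $U$ be the closed unit ball. Put $g(x)=(\sin x_2,0,0)$ and $c(t)=7\sin(2\pi jt)$, where $j$ is a large integer. Consider the tracking cost
$$\ell=\tfrac12|y-\dot c(t)g(x)|^2+\tfrac12|u-c(t)g(x)|^2.$$
We check the following facts in section 5.2.

- The pair $(\bar y,\bar u)=(0,0)$ belongs to a stationary family satisfying (H2).
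- For all small $\nu\ge0$, $(P_\nu)$ holds with $\alpha=1$, and $\mathcal Q_\nu(z_\nu[v],v)\ge\frac12\|v\|_2^2$.
- Nevertheless, $(0,0)$ is not a local minimizer of $(CP_0)$, even when both the state and the control are required to be uniformly small.
- For small $\nu>0$, $(\bar y_\nu,\bar u_\nu)$ is optimal in a uniform neighborhood of $\bar y_\nu$, and the largest such neighborhood has radius of exact order $\sqrt\nu$.

### 3.3. Some remarks and possible extensions

Condition (R₊) holds if $B=0$ and $L,M\ge0$. Indeed, $\Lambda(t,x,0)\ge0$ in that case, so solutions with a positive initial value remain positive.

Condition (R₊) is strictly stronger than (R). Take $\bar y=\bar u=0$, $\ell=\frac12(|u|^2-|y|^2)$, and $\Phi=\frac m2|y|^2$, so that $\Lambda=-1-\kappa^2$. If $\pi/2<T<\pi$ and $m$ is large, then (R) holds and (R₊) fails.

Our proof of necessity leaves a small residual force, which the control absorbs. This is why the control must act everywhere and lie in the interior of $U$. We do not treat localized controls, active constraints, or walls. The convergence in (H2) is assumed, not proved. Finally, the proof of sufficiency works unchanged in two dimensions, but Lemma 4.4 uses the third dimension. We do not know whether (R) is necessary for plane flows.

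## 4. Second order expansions and a construction of competitors

We assume (H1), and also (H2) when $\nu>0$.

### 4.1. Expansion of the cost

For a $\nu$-process $(y,u)$, write
$$\delta H:=H_\nu(\cdot,u)-H_\nu(\cdot,\bar u_\nu),\qquad\delta\ell_y:=\ell_y(\cdot,\bar y_\nu,u)-\ell_y(\cdot,\bar y_\nu,\bar u_\nu).$$

**Proposition 4.1.** *If $\|w\|_\infty\le1$, then*
$$\begin{aligned}J(y,u)-J(\bar y_\nu,\bar u_\nu)={}&\int_Q\Big[\delta H+\delta\ell_y\cdot w+\tfrac12L_\nu w\cdot w\Big]\\&+\tfrac12\int_\Omega M_\nu w(T)\cdot w(T)+O\big(\|w\|_\infty\|\delta u\|_2^2\big).\end{aligned}\tag{4.1}$$
*Suppose in addition that $(\bar y_\nu,\bar u_\nu)$ is stationary. Let $0<\gamma\le1$ and $E:=\{|\delta u|>\gamma\}$. Then*
$$J(y,u)-J(\bar y_\nu,\bar u_\nu)=\tfrac12\mathcal Q_\nu(w,\mathbb I_{Q\setminus E}\,\delta u)+\int_E\delta H+O\Big(\big(\gamma+\gamma^{-1}\|w\|_\infty\big)\|\delta u\|_2^2\Big).\tag{4.2}$$
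*Both remainders are uniform for small $\nu\ge0$.*

*Proof.* Taylor's formula gives
$$\ell(y,u)-\ell(\bar y_\nu,u)=(\ell_y+\delta\ell_y)\cdot w+\tfrac12\ell_{yy}w\cdot w+O(|w|^3+|\delta u||w|^2),$$
and there is a similar formula for $\Phi$. Testing (2.3) with $\bar p_\nu$ and using (3.1), we obtain
$$\int_Q\ell_y\cdot w+\int_\Omega\Phi_y\cdot w(T)=\int_Q\big[\bar p_\nu\cdot\delta u+(\nabla\bar p_\nu)w\cdot w\big].$$
Together with (2.4), these relations yield (4.1).

Outside $E$, stationarity gives $\delta H=\frac12N_\nu\delta u\cdot\delta u+O(\gamma|\delta u|^2)$, and $\delta\ell_y\cdot w=B_\nu w\cdot\delta u+O(|w||\delta u|^2)$. On $E$ we use $|\delta\ell_y|\le C|\delta u|$ and
$$\int_E|w||\delta u|\le\gamma^{-1}\|w\|_\infty\|\delta u\|_2^2.\tag{4.3}$$
This proves (4.2). ∎

### 4.2. Reduction to a linear base flow

For the rest of this section fix $x_0\in\Omega$ and suppose that $N$ is positive definite. Set $X(t):=X(t,x_0)$ and $A(t):=\nabla\bar y(t,X(t))$. We write $q(t;\cdot,\cdot)$, $S(t)$, $N(t)$, $\Lambda(t,\kappa)$, and $M$ for the coefficients evaluated on this path.

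A *test pair* is a pair $(W,P)$ on $[0,T]\times\mathbb R^3$ with compact support, which is smooth on each closed interval of some finite partition of $[0,T]$. We require that $W$ be continuous and divergence-free, with $W(0)=0$. For $\mu\ge0$, its *force* and its *cost* are
$$V:=\partial_tW+(Ax\cdot\nabla)W+AW+(W\cdot\nabla)W+\nabla P-\mu\Delta W,\tag{4.4}$$
$$\mathcal I(W,V):=\int_0^T\!\!\int_{\mathbb R^3}q(t;W,V)+\int_{\mathbb R^3}MW(T)\cdot W(T).$$
We write $\|V\|$ for the norm of $L^2([0,T]\times\mathbb R^3)$.

**Lemma 4.2.** *Fix a test pair and $\mu\ge0$. For small $r>0$ put $\nu=\mu r^2$, and suppose that $(\bar y_\nu,\bar u_\nu)$ is stationary. Then there are $\nu$-processes $(y_r,u_r)$, smooth in $x$, such that, as $r\downarrow0$,*
$$\|y_r-\bar y_\nu\|_\infty+\|u_r-\bar u_\nu\|_\infty=O(r),\qquad\|\nabla y_r\|_\infty=O(1),$$
$$r^{-5}\|u_r-\bar u_\nu\|_2^2\to\|V\|^2,\qquad r^{-5}\big(J(y_r,u_r)-J(\bar y_\nu,\bar u_\nu)\big)\to\tfrac12\mathcal I(W,V).$$

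*Proof.* Let $X_\nu$ be the particle path of $\bar y_\nu$ starting at $x_0$, and put $x':=(x-X_\nu(t))/r$. Set $w:=rW(t,x')$ and $\pi:=r^2P(t,x')$, and define $\delta u$ by (2.3). Uniformly for $t\in[0,T]$ and bounded $x'$,
$$r^{-1}\big(\bar y_\nu(t,X_\nu+rx')-\dot X_\nu\big)\to A(t)x',\qquad\nabla\bar y_\nu(t,X_\nu+rx')\to A(t).$$
Hence $\delta u=r(V+e_r)(t,x')$, where $e_r$ has support in a fixed compact set and tends to zero uniformly. For small $r$ the control $\bar u_\nu+\delta u$ takes its values in $U$. Now apply (4.2) with $\gamma=\sqrt r$, for which $E$ is empty. ∎

Let $\dot F=AF$, $F(0)=I$, so that $\det F=1$. Put $G:=(F^\top F)^{-1}$. The change of variables
$$x=F(t)\eta,\qquad W=F(t)Z(t,\eta),\qquad P=\Pi(t,\eta)$$
preserves incompressibility and turns (4.4) into
$$V=F\,\mathcal D_\mu(Z,\Pi)+2AFZ,\qquad\mathcal D_\mu(Z,\Pi):=\partial_tZ+(Z\cdot\nabla)Z+G\nabla\Pi-\mu\,(G:\nabla^2)Z.\tag{4.5}$$

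We call $(Z,\Pi)$ a *periodic pair* on a time interval if, on each closed interval of some finite partition, it is smooth and periodic in $\eta$ with respect to some lattice. The lattice may change from one interval to the next. We require that $Z$ be continuous, divergence-free, and of zero mean. Spatial means are denoted by $\langle\cdot\rangle$.

**Lemma 4.3.** *Let $\mu\ge0$ and $\alpha\in\mathbb R$. Suppose that a periodic pair on $[0,T]$ satisfies $Z(0)=0$ and*
$$\int_0^T\big\langle q(t;W,V)-\alpha|V|^2\big\rangle dt+\big\langle MW(T)\cdot W(T)\big\rangle<0.\tag{4.6}$$
*Then some test pair satisfies $\mathcal I(W,V)<\alpha\|V\|^2$, with the same $\mu$.*

*Proof.* The potential $\Psi:=\operatorname{curl}(-\Delta)^{-1}Z$ satisfies $\operatorname{curl}\Psi=Z$. It is continuous in $t$, because at a partition point its two one-sided values differ by a bounded harmonic field of zero mean.

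Let $\chi_R(\eta)$ equal one on the ball $B_R$ and vanish outside $B_{R+1}$, with derivatives bounded independently of $R$. Then $(\operatorname{curl}(\chi_R\Psi),\chi_R\Pi)$ defines a test pair. By (4.5), its velocity and force agree with the periodic ones for $\eta\in B_R$, and are bounded independently of $R$ on $B_{R+1}\setminus B_R$. Hence $(\mathcal I-\alpha\|V\|^2)/|B_R|$ converges to the left-hand side of (4.6) as $R\to\infty$. ∎

### 4.3. Turning and dissipating a shear wave

Let $h$ be the odd $4$-periodic triangle wave given by $h(z)=z$ on $[-1,1]$ and $h(2-z)=h(z)$. Then $\langle h^2\rangle=1/3$.

For each $K\ge1$ choose $\omega_K\in C_c^\infty(]-1,1[\,;[0,1])$ and a smooth function $h_K$, with the symmetries of $h$ and $|h_K|\le1$, such that
$$h_K(z)=z\ \text{ near }\operatorname{supp}\omega_K,\qquad\|h_K-h\|_{L^2(-1,1)}+\|(\omega_K^2)'+2h\|_{L^2(-1,1)}\le K^{-2}.\tag{4.7}$$
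To obtain $\omega_K$, multiply $\sqrt{1-z^2}$ by a cutoff whose transition layers are sufficiently thin. Then take for $h_K$ a mollification of $h$ with a sufficiently narrow even kernel.

For $\zeta\neq0$ and $b\perp\zeta$ we denote by
$$[b,\zeta]_K(\eta):=b\,h_K(K\zeta\cdot\eta)$$
the corresponding shear wave. It is divergence-free and satisfies $(Z\cdot\nabla)Z=0$.

**Lemma 4.4.** *Let $I\subset[0,T]$ be a nondegenerate compact interval, and let $\varepsilon>0$, $\zeta\ne0$, and $b\perp\zeta$. In each of the cases below, and for every sufficiently large $K$, there is a periodic pair on $I$ that starts at $[b,\zeta]_K$, ends at the indicated target, and satisfies*
$$\sup|Z|\le C|b|,\qquad\int_I\big\langle|\mathcal D_\mu(Z,\Pi)|^2\big\rangle dt\le\varepsilon,\tag{4.8}$$
*where $C$ depends only on $F$.*

(a) *$\mu=0$, and the target is $[b,\zeta']_K$, where $0\ne\zeta'\perp b$.*

(b) *$\mu=0$, and the target is $[b',\zeta]_K$, where $b'\perp\zeta$. Here we assume that $|F(t_1)b'|=|F(t_1)b|$ and $|F(t_1)^{-\top}\zeta|=1$ at some interior point $t_1$ of $I$.*

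(c) *The target is $0$, and $\mu$ is any positive number below a threshold depending on $K$. The pair may depend on $\mu$.*

*Proof.* We may assume $b\ne0$.

*Proof of (a).* Passing through a third vector orthogonal to $b$ if necessary, we may assume that $\zeta$ and $\zeta'$ are independent. Put $\theta:=K(\zeta\cdot\eta,\zeta'\cdot\eta)\in(\mathbb R/4\mathbb Z)^2$. Choose $d_1,d_2$ with $\zeta\cdot d_1=\zeta'\cdot d_2=1$ and $\zeta\cdot d_2=\zeta'\cdot d_1=0$. For a scalar $g(t,\theta)$ and a divergence-free plane field $c(t,\theta)$, both of zero mean, set
$$Z:=b\,g+K^{-1}(c_1d_1+c_2d_2),\qquad\Pi:=0.$$
Then $\operatorname{div}Z=0$ and
$$\mathcal D_0=b\,(\partial_tg+c\cdot\nabla_\theta g)+K^{-1}\sum_{i=1,2}(\partial_tc_i+c\cdot\nabla_\theta c_i)\,d_i.\tag{4.9}$$

On the square $[-2,2]^2$ let $\psi:=\cos(\pi\theta_1/4)\cos(\pi\theta_2/4)$. For $0<l<1$, the level set $\{\psi=l\}$ is a closed orbit of $\nabla^\perp\psi$, with a period $\mathcal T(l)$ that depends smoothly on $l$. By symmetry, a quarter of a period acts on this orbit as a quarter turn.

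Choose $\phi\in C_c^\infty(]0,1[)$ with $\phi=\pm\mathcal T/4$ on $[\delta,1-\delta]$. For the appropriate sign, the time-one map of $\phi(\psi)\nabla^\perp\psi$ carries $h_K(\theta_1)$ to a function that equals $h_K(\theta_2)$ on $\{\delta\le\psi\le1-\delta\}$.

Let $c$ be this field, reparametrized in time so that it acts inside the first half of $I$, and let $g$ be transported by $c$. On the second half of $I$ take $c=0$ and interpolate $g$ linearly in time to $h_K(\theta_2)$. The first term of (4.9) vanishes on the first half. On the second half its mean square tends to zero with $\delta$, uniformly in $K$. For fixed $\delta$, the second term is $O(K^{-1})$. This proves (a).

*Proof of (b).* Since $[-b,\zeta]_K=[b,-\zeta]_K$, the case $b'=-b$ follows from (a). Otherwise, apply $F(t_1)$ and then a rotation to both $\eta$ and $Z$, and translate time. This preserves the form of $\mathcal D_0$ and reduces the problem to
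$$t_1=0,\quad G(0)=I,\quad\zeta=e_3,\quad b=(b_1,b_2,0),\quad b'=(b_1,-b_2,0),\quad b_1>0.$$
We shall place a much shorter wave on each linear piece of the shear. The shear amplifies this wave and then damps it, and in the meantime the Reynolds stress of the wave turns the shear.

*Step 1: an integrable system.* We look for a horizontal vector $\beta(s)$, which is the amplitude of the shear, and for vectors $f(s)\perp k(s)$, which are the amplitude and the wave vector of the short wave. With $f_H:=(f_1,f_2,0)$, they should satisfy, for $s\in\mathbb R$,
$$\beta'=2f_3f_H,\qquad k'=-(\beta\cdot k)e_3,\qquad f'=-f_3\beta+2f_3\frac{\beta\cdot k}{|k|^2}\,k.\tag{4.10}$$
For $0<m<b_1/\sqrt2$ define $\rho$ and $\vartheta$ by
$$\rho'=\Big(b_1^2-\frac{2m^2}{1+\rho^2}\Big)^{1/2},\quad\rho(0)=0,\qquad\vartheta(s):=\int_{-\infty}^s\frac{\sqrt2\,m}{1+\rho^2}.$$
Then $|\rho(s)|$ is comparable to $|s|$, and $\rho''=2m^2\rho/(1+\rho^2)^2$. Differentiation shows that
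$$k=(1,0,-\rho),\qquad\beta=(\rho',\,b_2\cos\vartheta,\,0),\qquad f=\Big(\frac{m\rho}{1+\rho^2},\,-\frac{b_2}{\sqrt2}\sin\vartheta,\,\frac m{1+\rho^2}\Big)$$
solve (4.10), with $f\cdot k=0$.

Put $l:=\sqrt2\,m/b_1$. The substitution $\rho=\tan\varphi$ gives
$$\vartheta(+\infty)=\int_{-\pi/2}^{\pi/2}\frac{l\,d\varphi}{\sqrt{1-l^2\cos^2\varphi}}.$$
This quantity increases continuously from $0$ to $+\infty$ as $l$ runs through $]0,1[$. We fix $m$ so that $\vartheta(+\infty)=\pi$. Then $\beta(-\infty)=b$, $\beta(+\infty)=b'$, and
$$|\beta|^2+2|f|^2=|b|^2,\qquad|f(s)|=O\Big(\frac1{1+|s|}\Big),\qquad f_3(s)=O\Big(\frac1{1+s^2}\Big).\tag{4.11}$$

*Step 2: the flow.* Put $s=Kt$ and $Y=K\eta$. Write $\omega=\omega_K(Y_3)$ and $\theta=\lambda\,k(s)\cdot Y$, where $\lambda$ is a large parameter to be chosen after $K$. The constants in $O(\lambda^{-1})$ may depend on $K$. On the slab $|Y_3|\le1$ define
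$$Z_1:=\sqrt2\,\omega f\sin\theta+\frac{\sqrt2\,\omega'}{\lambda|k|^2}\,(f_3k-k_3f)\cos\theta,\qquad\Pi_1:=\frac{2\sqrt2\,\omega f_3\,(\beta\cdot k)}{\lambda|k|^2}\cos\theta.$$
The field $Z_1$ is divergence-free, since it equals $|k|^{-2}\big(f\,(k\cdot\nabla_Y)-k\,(f\cdot\nabla_Y)\big)$ applied to $-\sqrt2\lambda^{-1}\omega\cos\theta$.

Let $\chi(t)\in[0,1]$ be a cutoff that equals one near $0$ and vanishes near the ends of $I$. Set
$$Z:=h_K(Y_3)\beta(s)+\chi Z_1,\qquad\Pi:=\chi\Pi_1-\chi^2\omega^2f_3^2.$$
Extend this pair by mirror symmetry across $Y_3=1$, under which the third velocity component changes sign, and then $4$-periodically in $Y_3$. The result is smooth, since $\omega$ vanishes near $\pm1$. It is periodic in $Y_1$ and independent of $Y_2$, and $Z$ has zero mean.

*Step 3: the residual.* On the support of $\omega$ the shear equals $Y_3\beta$, and $(\partial_s+Y_3\beta\cdot\nabla_Y)\theta=0$ by the second equation in (4.10). The third equation then gives
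$$(\partial_s+Y_3\beta\cdot\nabla_Y)Z_1+(Z_1\cdot e_3)\beta+\nabla_Y\Pi_1=O(\lambda^{-1}).$$
Next, $\lambda Z_1\cdot k=\sqrt2\,\omega'f_3\cos\theta$. Therefore
$$(Z_1\cdot\nabla_Y)Z_1=2\omega\omega'f_3f\,(\cos^2\theta+\sin^2\theta)+O(\lambda^{-1})=(\omega^2)'f_3f+O(\lambda^{-1}).$$
In particular, no second harmonic appears at leading order. The vertical component of this term is cancelled by the pressure $-\omega^2f_3^2$. Using the first equation in (4.10) and returning to the variables $(t,\eta)$, we obtain
$$\partial_tZ+(Z\cdot\nabla)Z+\nabla\Pi=K\big(2h_K+\chi^2(\omega^2)'\big)f_3f_H+\dot\chi Z_1+O(\lambda^{-1}).\tag{4.12}$$
The mirror image of this identity holds on the reflected slab.

By (4.7), $2h_K+(\omega^2)'$ is $O(K^{-2})$ in $L^2(-1,1)$. Where $\chi\ne1$, the variable $|s|$ is at least a fixed multiple of $K$, so (4.11) gives $Kf_3|f|=O(K^{-2})$ and $|f|=O(K^{-1})$ there. Thus the right-hand side of (4.12) has root mean square $O(K^{-1})+O(\lambda^{-1})$.

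The left-hand side of (4.12) differs from $\mathcal D_0$ by $(G(t)-I)\nabla\Pi$, and
$$|(G(t)-I)\nabla\Pi|\le C'\,\frac{K|t|}{1+K^2t^2}\,\big(1+|(\omega^2)'|\big)+O(\lambda^{-1}),$$
with $C'$ independent of $K$ and $\lambda$. The time integral of the mean square of the first term is $O(K^{-1})$.

Finally, near the ends of $I$, where $\chi=0$, we interpolate between $\beta(Kt)$ and its limits $b$ and $b'$. Since $\beta'(s)=O(|s|^{-3})$, this changes $\mathcal D_0$ by $O(K^{-2})$. Taking first $K$ and then $\lambda$ large gives the second bound in (4.8). The first follows from the identity in (4.11).

*Proof of (c).* Divide $I$ into three equal parts. On the first, interpolate the profile linearly in time from $h_K$ to a fixed smooth function $\tilde h$ of zero mean, with $|\tilde h|\le1$. The contribution to the integral in (4.8) is as small as we wish if $\tilde h$ is close to $h$ in $L^2$, $K$ is large, and $\mu$ is small.

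For the second part, choose $\zeta'\perp b$ independent of $\zeta$, and $d$ with $\zeta\cdot d=1$ and $\zeta'\cdot d=0$. Put $c(t):=G(t)\zeta'\cdot\zeta'>0$, and let $m(t)$ be smooth with compact support inside this part. Let $g_0(t,\theta)$ solve
$$\partial_tg_0=(m^2/c)\,\partial_\theta^2g_0$$
with initial value $\tilde h$. We choose $m$ so large that the final value of $g_0$ is as small as we wish in $L^2$.

For a large number $\Theta$, put $\theta:=K\zeta\cdot\eta$ and $\varphi:=(\Theta/\mu)^{1/2}\zeta'\cdot\eta$, and define
$$g:=g_0-\Theta^{-1/2}\,\frac{\sqrt2\,m}c\,\sin\varphi\ \partial_\theta g_0-\Theta^{-1}\frac{m^2}{4c^2}\,\cos2\varphi\ \partial_\theta^2g_0,$$
$$Z:=b\,g+K^{-1}\sqrt{2\Theta}\,m\sin\varphi\ d,\qquad\Pi:=0.$$
Then $\operatorname{div}Z=0$ and
$$\mathcal D_\mu=b\,\Big(\partial_tg+\sqrt{2\Theta}\,m\sin\varphi\,\partial_\theta g-\Theta c\,\partial_\varphi^2g\Big)+O(\Theta^{3/2}K^{-1})+O(\sqrt\mu),$$
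where the last constant depends on $K$ and $\Theta$. In the bracket, the terms of order $\Theta^{1/2}$ cancel. The terms of order one add up to
$$\partial_tg_0-(m^2/c)(2\sin^2\varphi+\cos2\varphi)\,\partial_\theta^2g_0=0.$$
So the bracket is $O(\Theta^{-1/2})$, uniformly in $K$ and $\mu$.

On the third part, interpolate the remaining small profile linearly to zero. Choosing $\tilde h$, $m$, $\Theta$, $K$, and $\mu$ in this order proves (c). ∎

### 4.4. Failure of the Riccati condition

A *wave trajectory* on $[0,\tau]$ consists of a finite partition and, on each of its closed intervals, a constant vector $\zeta\ne0$, a smooth vector $b(t)\perp\zeta$, and a smooth scalar $\varpi(t)$. We set
$$a:=Fb,\qquad\xi:=F^{-\top}\zeta,\qquad v:=\dot a+Aa+\varpi\xi.$$
We require that $a(0)=0$ and that $|a|$ be continuous. The direction of $a$ may jump at the partition points.

On each interval we may prescribe a smooth $v$ and the initial values $a\perp\xi$ arbitrarily. Indeed, $\dot\xi=-A^\top\xi$, so the choice $\varpi=(v-2Aa)\cdot\xi/|\xi|^2$ preserves $a\cdot\xi=0$. We have
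$$|\dot a|\le C(|a|+|v|),\qquad\frac d{dt}|a|^2=2(a\cdot v-Sa\cdot a).\tag{4.13}$$

**Lemma 4.5.** *Let $\alpha\in\mathbb R$.*

(i) *If a wave trajectory on $[0,T]$ satisfies*
$$\int_0^T\big[q(t;a,v)-\alpha|v|^2\big]dt+Ma(T)\cdot a(T)<0,$$
*then some test pair satisfies $\mathcal I(W,V)<\alpha\|V\|^2$ for all small $\mu\ge0$.*

(ii) *If a wave trajectory on $[0,\tau]$, with $\tau\le T$, satisfies*
$$\int_0^\tau\big[q(t;a,v)-\alpha|v|^2\big]dt<0,$$
*then some test pair satisfies $\mathcal I(W,V)<\alpha\|V\|^2$ for some $\mu>0$.*

*Proof.* Reserve a window $[t_j-\delta,t_j+\delta]$ around each interior partition point. In case (ii), also reserve the window $[\tau-\delta,\tau]$. On each interval, reparametrize $b$ and $\varpi$ affinely so that they fit between the windows. This changes the quantity in the hypothesis by $O(\delta)$.

Outside the windows take $Z=[b(t),\zeta]_K$ and $\Pi=K^{-1}\varpi(t)\hat h_K(K\zeta\cdot\eta)$, where $\hat h_K$ is a periodic primitive of $h_K$. For $\mu=0$, (4.5) gives
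$$(W,V)=(a,v)\,h_K(K\zeta\cdot\eta),$$
and $\langle h_K^2\rangle\to1/3$ as $K\to\infty$.

In the window around $t_j$ we must join $[b_-,\zeta_-]_K$ to $[b_+,\zeta_+]_K$, where $|F(t_j)b_-|=|F(t_j)b_+|$. Choose $\zeta'$ orthogonal to both $b_-$ and $b_+$, with $|F(t_j)^{-\top}\zeta'|=1$. On the three thirds of the window apply Lemma 4.4 with $\varepsilon=\delta$:
$$[b_-,\zeta_-]_K\xrightarrow{\ \rm(a)\ }[b_-,\zeta']_K\xrightarrow{\ \rm(b)\ }[b_+,\zeta']_K\xrightarrow{\ \rm(a)\ }[b_+,\zeta_+]_K.$$
There are finitely many windows, so any large $K$ works for all of them. By (4.5) and (4.8), they contribute $O(\delta)$ to $\int\langle|W|^2+|V|^2\rangle dt$.

In case (i), (4.6) therefore holds with $\mu=0$ when $\delta$ is small and $K$ is large. Lemma 4.3 gives a test pair, and its strict inequality persists for small $\mu>0$.

In case (ii), use Lemma 4.4(c) in the last window and put $(Z,\Pi)=0$ after $\tau$. The part of the pair before $\tau-\delta$ is smooth in $\eta$ and independent of $\mu$, so its viscous term tends to zero with $\mu$. Hence (4.6) holds for small $\mu>0$, and Lemma 4.3 applies. ∎

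We can now prove the main result of this section.

**Theorem 4.6.** *Let $\alpha>0$. If (3.5) has no solution for the point $x_0$, then some test pair satisfies $\mathcal I(W,V)<\alpha\|V\|^2$ with $\mu=0$. If (3.5) has no positive solution, then some test pair satisfies this inequality for some $\mu>0$.*

*Proof. Step 1: a backward solution blows up.* Consider the backward solutions of $\dot\kappa=\Lambda(t,\kappa)$ with the final conditions
$$\kappa^*(T)=-\lambda_{\min}(M)\qquad\text{and}\qquad\kappa^\tau(\tau)=0\quad(0\le\tau\le T).$$
By (3.4), $\Lambda$ is bounded above. Hence, if $\kappa^*$ exists on $[0,T]$, every forward solution with $\kappa(0)>\kappa^*(0)$ exists on $[0,T]$ and solves (3.5).

Suppose that, in addition, each $\kappa^\tau$ exists on $[0,\tau]$. Then $\tau\mapsto\kappa^\tau(0)$ is continuous, and so bounded. A sufficiently large $\kappa(0)$ gives $\kappa(\tau)>\kappa^\tau(\tau)=0$ for every $\tau$.

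Under our hypotheses, therefore, one of these backward solutions fails to reach $t=0$. In the first case of the theorem we may take it to be $\kappa^*$. Call this solution $\kappa$, and let $]t_*,\tau]$ be its maximal interval, where $t_*\ge0$. Then $\kappa\to+\infty$ as $t\downarrow t_*$. Applying (3.4) to the derivative of $1/\kappa$ gives
$$\kappa(t_*+\delta)=\frac{n_*+o(1)}\delta\quad\text{as }\delta\downarrow0,\qquad n_*:=\lambda_{\min}(N(t_*)).\tag{4.14}$$

*Step 2: creating the wave.* Put $t_0:=t_*+\delta$, and take $a=v=0$ on $[0,t_*]$. Let $n$ be a unit eigenvector of $N(t_*)$ for $n_*$. On $[t_*,t_0]$ take $v=n/\delta$ and $\xi(t_*)\perp n$. Then $\varpi\xi=O(1)$ on this interval, so that
$$a(t_0)=n+O(\delta),\qquad\int_0^{t_0}\big[q(t;a,v)-\alpha|v|^2\big]dt=\frac{n_*-\alpha}\delta+O(1).\tag{4.15}$$

*Step 3: following the worst direction.* Keep $\delta$ fixed, and divide $[t_0,\tau]$ into intervals $[t_j,t_{j+1}]$ of length $\delta'$. Let $(n_j,v_j)$ attain the minimum in (3.3) at $(t_j,\kappa(t_j))$. These pairs are bounded independently of $\delta'$. At $t_j$ let $a$ jump to $|a(t_j)|n_j$, choose $\xi(t_j)\perp n_j$, and use $v=|a(t_j)|v_j$ on $[t_j,t_{j+1}]$.

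By (4.13), $a=|a(t_j)|(n_j+O(\delta'))$ on this interval, and $|a|$ is bounded independently of $\delta'$. Consequently
$$q(t;a,v)-\frac d{dt}\big(\kappa|a|^2\big)=q(t;a,v)+2\kappa\,(Sa\cdot a-a\cdot v)-\Lambda(t,\kappa)|a|^2=O(\delta').$$
Take $\delta'$ so small that the integral of this error is at most one. Since $|a|$ is continuous, (4.14) and (4.15) give
$$\int_0^\tau\big[q(t;a,v)-\alpha|v|^2\big]dt-\kappa(\tau)|a(\tau)|^2\le\frac{-\alpha+o(1)}\delta.$$
The right-hand side is negative for small $\delta$.

*Step 4: conclusion.* If $\kappa=\kappa^\tau$, Lemma 4.5(ii) applies. If $\kappa=\kappa^*$, then $\tau=T$ and the last term on the left is $\lambda_{\min}(M)|a(T)|^2$. Insert one more jump, at a time close to $T$, that turns $a$ into an eigenvector of $M$ for $\lambda_{\min}(M)$, and take $v=0$ afterwards. If this time is close enough to $T$, Lemma 4.5(i) applies. ∎

## 5. Proofs of the main results

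### 5.1. Proofs of the characterizations

We prove Theorems 3.2 and 3.5 together. For the first, take $\nu=0$ throughout.

*Proof of (i) ⇒ (ii).* Let $v$ be smooth and put $z=z_\nu[v]$. For small $|s|$, the pair
$$w=sz,\qquad\delta u=sv+s^2(z\cdot\nabla)z$$
solves (2.3) and defines a process. By (4.1) and (3.2), $s\int_Q\partial_uH_\nu\cdot v+O(s^2)\ge0$. Hence $(\bar y_\nu,\bar u_\nu)$ is stationary. Then (4.2) with $\gamma=|s|^{1/2}$ gives
$$\mathcal Q_\nu(z_\nu[v],v)\ge\alpha\|v\|_2^2.$$
By (H2), the difference $z_\nu[v]-z_0[v]$ solves (2.2) with a source that tends to zero in $L^2(Q)$. We may therefore let $\nu\downarrow0$. By density, $v\mapsto\mathcal Q(z[v],v)$ is coercive on $L^2(Q)$. In particular, (S) holds.

Next fix $\nu$, $t_0\in[0,T[$, $u_*\in\operatorname{int}U$, and a smooth $\chi:\Omega\to[0,1]$. Put $g:=\chi\,(u_*-\bar u_\nu(t_0,\cdot))$. For small $\tau>0$, define $\delta u$ by (2.3) with
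$$w:=\min\{(t-t_0)_+,\tau\}\,\mathbf Pg,\qquad\nabla\pi:=\mathbb I_{[t_0,t_0+\tau]}\,(g-\mathbf Pg).$$
Then $\delta u=\mathbb I_{[t_0,t_0+\tau]}\,g+O(\tau)$ uniformly. The values of $\bar u_\nu(t_0,\cdot)+g$ lie in a compact subset of $\operatorname{int}U$, so we obtain a process. Insert (4.1) into (3.2), use stationarity, divide by $\tau$, and let $\tau\downarrow0$. This gives
$$\int_\Omega\Big[H_\nu(t_0,x,\bar u_\nu+g)-H_\nu(t_0,x,\bar u_\nu)-\frac\alpha2|g|^2\Big]dx\ge0.$$
Let $\chi$ tend to the indicator function of an arbitrary ball. By continuity we obtain $(P_\nu)$, with the same $\alpha$. In particular, $N\ge\alpha I$.

Finally, suppose that (R) fails in the setting of Theorem 3.2, or that (R₊) fails in the setting of Theorem 3.5. Theorem 4.6 gives a test pair with $\mathcal I(W,V)<\alpha\|V\|^2$, where $\mu=0$ in the first case and $\mu>0$ in the second. For small $r$, the processes of Lemma 4.2 then contradict (i). ∎

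*Proof of (ii) ⇒ (i). Step 1: a global weight.* Fix $x_0$ and a solution of (3.5). Keep its initial value and subtract a small positive constant from the right-hand side of the equation. The new solution exists on $[0,T]$ and satisfies
$$\dot\kappa<\Lambda(t,X(t,x_0),\kappa),\qquad\kappa(T)+\lambda_{\min}\big(M(X(T,x_0))\big)>0.$$
Under (R₊) we may also take it positive. The same function satisfies these inequalities for all starting points near $x_0$.

Choose finitely many such functions $\kappa_i$ and a subordinate smooth partition of unity $\chi_i$ on $\Omega$. Define
$$\kappa(t,X(t,x_0)):=\sum_i\chi_i(x_0)\kappa_i(t).$$
Since $\Lambda$ is concave in its last argument, $\partial_t\kappa+\bar y\cdot\nabla\kappa<\Lambda(t,x,\kappa)$ on $\overline Q$. Also $M+\kappa(T)I>0$. By (3.3) and the positivity of $N$, the integrand over $Q$ in $\mathcal Q+\mathcal E^\kappa_0$ is a positive definite quadratic form in $(z,v)\in\mathbb R^3\times\mathbb R^3$. By compactness there is $c>0$ such that
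$$\mathcal Q(z,v)+\mathcal E^\kappa_0(z,v)\ge c\|v\|_2^2\qquad\forall\,z\in C([0,T];L^2(\Omega)),\ v\in L^2(Q).\tag{5.1}$$
No equation linking $z$ and $v$ is required here.

*Step 2: a violating sequence.* Suppose that (i) fails. Then there are $\nu_k\to0$ and $\nu_k$-processes whose perturbations $(w_k,\delta u_k)$ satisfy $\|w_k\|_\infty\to0$, $\sigma_k:=\|\delta u_k\|_2>0$, and
$$J(y_k,u_k)-J(\bar y_{\nu_k},\bar u_{\nu_k})\le o(\sigma_k^2).$$
By (4.1), $(P_{\nu_k})$, and (2.4), we have $\frac\alpha2\sigma_k^2\le o(\sigma_k^2)+C\|w_k\|_\infty\sigma_k$. Hence $\sigma_k\to0$.

Put $\gamma_k:=(\|w_k\|_\infty+\sigma_k)^{1/2}$ and $E_k:=\{|\delta u_k|>\gamma_k\}$, and define
$$z_k:=\frac{w_k}{\sigma_k},\qquad v_k:=\mathbb I_{Q\setminus E_k}\frac{\delta u_k}{\sigma_k},\qquad\hat v_k:=\mathbb I_{E_k}\frac{\delta u_k}{\sigma_k}.$$
Then $\|v_k\|_2^2+\|\hat v_k\|_2^2=1$. Condition $(P_{\nu_k})$ implies stationarity, so (4.2) and the convergence of the coefficients give
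$$\mathcal Q(z_k,v_k)+\alpha\|\hat v_k\|_2^2\le o(1).\tag{5.2}$$

Since $\|\hat v_k\|_1\le\sigma_k/\gamma_k\to0$, we have $\hat v_k\rightharpoonup0$ in $L^2(Q)$. Along a subsequence, $v_k\rightharpoonup v$. By (2.3) and (2.4), $z_k$ is bounded in $L^\infty(0,T;L^2)$ and $\partial_tz_k$ is bounded in $L^2(0,T;H^{-2})$. Such a sequence is relatively compact in $C([0,T];H^{-1})$ [19].

Moreover, $\|w_k\otimes w_k\|_2/\sigma_k\le C\|w_k\|_\infty\to0$. Passing to the limit in (2.3) therefore identifies the limit of $z_k$ as $z:=z_0[v]$. In particular, $z_k\rightharpoonup z$ in $L^2(Q)$ and $z_k(T)\rightharpoonup z(T)$ in $L^2(\Omega)$.

*Step 3: the energy of the remainder.* Divide (2.5) by $\sigma_k^2$ and examine its terms.

- The cubic term and the quadratic part of the pressure contribute $O(\|w_k\|_\infty)$, because $\Delta^{-1}\operatorname{div}\operatorname{div}$ is bounded on $L^2$.
- The term containing $\Delta\kappa$ is $O(\nu_k)$.
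- The dissipation term vanishes if $\nu_k=0$. Otherwise it is nonpositive, because $\kappa>0$ under (R₊).
- The linear part of the pressure, $\pi_{\nu_k}(z_k,v_k+\hat v_k)$, converges weakly to $\pi_0(z,v)$ in $L^2(0,T;H^1)$. The factor $z_k\cdot\nabla\kappa$ converges strongly in $L^2(0,T;H^{-1})$.
- On the left-hand side, $\int_Q|z_k||\hat v_k|\to0$ by (4.3).

Together with (2.6), these facts give
$$\limsup_k\mathcal E^\kappa_0(z_k,v_k)\le\mathcal E^\kappa_0(z,v).$$
Expanding the quadratic form about the weak limit, we obtain $\mathcal E^\kappa_0(z_k-z,v_k-v)\le o(1)$. The same expansion for $\mathcal Q$, combined with (5.1), yields
$$\mathcal Q(z_k,v_k)=\mathcal Q(z,v)+\mathcal Q(z_k-z,v_k-v)+o(1)\ge\mathcal Q(z,v)+c\|v_k-v\|_2^2-o(1).$$
By (5.2),
$$\mathcal Q(z[v],v)+c\|v_k-v\|_2^2+\alpha\|\hat v_k\|_2^2\le o(1).$$
Condition (S) forces $v=0$. Then $v_k$ and $\hat v_k$ both tend to zero in $L^2(Q)$, which contradicts their normalization. ∎

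### 5.2. Proofs of the consequences

*Proof of Proposition 3.3.* Assertion (i) follows from Theorem 4.6 and Lemma 4.2 with $\mu=0$.

For (ii), suppose that growth holds in the weak sense. The perturbations used in section 5.1 to obtain stationarity and (S) are uniformly small in both state and control, so these two properties hold. Stationarity and uniform convexity give $(P_0)$. Assertion (i) gives (R), and Theorem 3.2 applies. The converse is immediate. ∎

*Proof of Corollary 3.4.* For $n>0$ take $\ell=\frac n2|u-\bar u|^2$ and $\Phi=-\frac12|y-\bar y(T)|^2$. Then $\bar p=0$ and $(P_0)$ holds. Growth in the strong sense holds exactly when $n>\Gamma$, and the second variation is coercive exactly when $n>\Gamma_{\rm lin}$.

Here $\Lambda(t,x,0)=0$, and the terminal condition in (3.5) is $\kappa(T)>1$. Hence every solution of (3.5) is positive. Its reciprocal $\rho=1/\kappa$ satisfies
$$\dot\rho=-2\lambda_{\min}(S)\,\rho+1/n,\qquad\rho(0)>0,\qquad\rho(T)<1.$$
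So (R) holds exactly when $n$ exceeds the second term in (3.6). Theorem 3.2 now gives the formula. ∎

*Proof of Theorem 3.6.* For (i), take the test pair and the number $\mu>0$ from Theorem 4.6. Apply Lemma 4.2 with $r=(\nu/\mu)^{1/2}$.

For (ii), the structure of $\ell$ and stationarity turn (4.1) into
$$J(y,u)-J(\bar y_\nu,\bar u_\nu)=\tfrac12\mathcal Q_\nu(w,\delta u)+O\big(\|w\|_\infty\|\delta u\|_2^2\big).$$
By (2.3), $w=z_\nu[\delta u]-z_\nu[(w\cdot\nabla)w]$. By (2.4),
$$\|(w\cdot\nabla)w\|_2\le C\nu^{-1/2}\|w\|_\infty\|\delta u\|_2.$$
Hence the difference of the costs is at least $\big(\alpha-C\nu^{-1/2}\|w\|_\infty\big)\|\delta u\|_2^2$, which proves (ii). ∎

*Verification of Example 3.7.* We have $(g\cdot\nabla)g=0$ and $\Delta g=-g$, and $(\nabla g)^\top g$ is a gradient. Therefore
$$\bar y_\nu=a_\nu g,\qquad\bar p_\nu=b_\nu g,\qquad\bar u_\nu=(c-b_\nu)g$$
satisfy (2.1), (3.1), and stationarity, provided that
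$$\dot a_\nu+\nu a_\nu=c-b_\nu,\qquad-\dot b_\nu+\nu b_\nu=a_\nu-\dot c,\qquad a_\nu(0)=b_\nu(1)=0.$$
For $\nu=0$ this linear boundary value problem has the unique solution $(0,c)$. It is therefore uniquely solvable for small $\nu$, with continuous dependence on $\nu$. This gives (H2), and $(P_\nu)$ holds with $\alpha=1$.

Let $z=z_\nu[v]$ and $m(t):=\int_\Omega z_1z_2\cos x_2\,dx$. Then
$$\mathcal Q_\nu(z,v)=\|v\|_2^2+\|z\|_2^2+2\int_0^1b_\nu m\,dt.$$
Equation (2.2), the formula for its pressure, and Lemma 2.1 give $\int_0^1|\dot m|\le C\|v\|_2^2$. The constant is independent of $j$ and $\nu$ as long as $\nu\le1$ and $|a_\nu|\le1$. Since $m(0)=0$, an integration by parts gives
$$\Big|\int_0^1cm\,dt\Big|\le\frac Cj\|v\|_2^2.$$
Taking $j$ large and then $\nu$ small, we obtain $\mathcal Q_\nu(z,v)\ge\frac12\|v\|_2^2$.

Now replace $N=I$ by $nI$, with $n=11/10$, and take $x_0=0$. Then (3.5) becomes
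$$\dot\kappa=1-|c(t)|-\kappa^2/n,\qquad\kappa(1)>0.$$
A solution would give
$$\int_0^1\big[n+(1-|c|)t^2\big]dt=\int_0^1n\Big(1-\frac{t\kappa}n\Big)^2dt+\kappa(1)>0.$$
But the left-hand side tends to $\frac{11}{10}+\frac13-\frac{14}{3\pi}<0$ as $j\to\infty$. So there is no solution when $j$ is large.

Apply Theorem 4.6 to the modified form with $\alpha=1/10$. For the original form it gives $\mathcal I(W,V)<0$, both for a test pair with $\mu=0$ and for a test pair with some $\mu>0$. By Lemma 4.2, $(0,0)$ is not a local minimizer of $(CP_0)$, and for every small $\nu>0$ some process at uniform distance $O(\sqrt\nu)$ has a lower cost than $(\bar y_\nu,\bar u_\nu)$. Theorem 3.6(ii) gives the matching lower bound on the radius. ∎
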